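# The Worst-Case Number of Fluctuations of Mann–Halpern Proximal Point Algorithms with Monotone Anchor Weights in Hadamard Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine, up to constant factors, how many jumps of size $\varepsilon$ the Mann–Halpern proximal point algorithm can make while minimizing a convex function on a Hadamard space. We assume that the proximal parameter is constant, that the anchor weights decrease to zero with divergent sum, and that the Mann weights differ summably from a constant. The initial point and the anchor lie within distance one of a minimizer. Sample the anchor weights each time a further unit of weight has accumulated. For $\varepsilon\le 1/200$ the worst-case number of jumps has order $\varepsilon^{-2}+\varepsilon^{-1}\sqrt L$, where $L$ is the supremum of the sums of $\lceil\varepsilon^{-2}\rceil$ logarithmic drops between consecutive samples. The lower bound holds for arbitrary Mann weights and uses piecewise affine functions on Euclidean spaces. The weights $\theta/(n+1)$, $0<\theta\le1$, give the order $\theta^{-1/2}\varepsilon^{-2}$, while weights of order $1/(n\log n)$ admit no uniform bound.

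**Mathematics Subject Classification:** 47H09; 47J25; 90C25

**Keywords:** Proximal point algorithm; Mann–Halpern type; Hadamard space; Fluctuations; Lower bounds

## 1 Introduction

A complete geodesic metric space $(X,d)$ is a Hadamard space, or complete CAT(0) space, if
$$d^2(tx\oplus(1-t)y,z)\le td^2(x,z)+(1-t)d^2(y,z)-t(1-t)d^2(x,y)\tag{1.1}$$
for all $x,y,z\in X$ and $t\in[0,1]$. Here $tx\oplus(1-t)y$ is the point of the geodesic from $x$ to $y$ at distance $(1-t)d(x,y)$ from $x$.

Let $f:X\to(-\infty,+\infty]$ be proper, convex and lower semicontinuous, with a minimizer $p$. For $\lambda>0$, the resolvent of its subdifferential is
$$Jx=\operatorname*{argmin}_{y\in X}\Big\{f(y)+\frac1{2\lambda}d^2(x,y)\Big\}.$$
Building on Ranjbar and Khatibzadeh [14], Zhang and Wu [16] introduced the Mann–Halpern algorithm
$$\begin{cases}x_0,u\in X,\\ y_n=\alpha_nx_n\oplus(1-\alpha_n)Jx_n,\\ z_n=Jy_n,\\ x_{n+1}=\beta_nu\oplus(1-\beta_n)z_n,\end{cases}\tag{1.2}$$
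with Mann weights $\alpha_n\in[0,1]$ and anchor weights $\beta_n\in[0,1]$. They allow $\lambda$ to vary with $n$; we keep it fixed. Their Theorem 3.1 gives strong convergence to the minimizer nearest to $u$ when $\sum\alpha_n<\infty$, $\beta_n\to0$ and $\sum\beta_n=\infty$. The anchored points of their Halpern–Mann algorithm satisfy the same recursion after renaming the parameters. The choice $\alpha_n\equiv1$ is the Halpern-type proximal point algorithm.

This convergence has no rate that is uniform in $f$, because $f$ can be multiplied by a small constant. One can still ask for a uniform bound on the number of $\varepsilon$-fluctuations, that is, of successive jumps of size $\varepsilon$. Quantitative work on nonlinear Halpern iterations has produced rates of metastability, for example [5, 11, 15] in CAT(0) spaces and recently [6] in Hilbert spaces. A bound on fluctuations is in general stronger information [12]. The closest result we know is linear. Jones, Ostrovskii and Rosenblatt [10] proved a bound $O(\varepsilon^{-2})$ for the Cesàro means of a linear contraction of a Hilbert space; see also [2]. This covers (1.2) for quadratic forms $f$ with $x_0=u$, $\alpha_n\equiv1$ and $\beta_n=1/(n+2)$.

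We find the exact order of the worst-case number of fluctuations of (1.2) for every sequence of anchor weights decreasing to zero with divergent sum. The upper bound requires $\sum|\alpha_n-\alpha|<\infty$ for some $\alpha$, which includes the hypothesis of [16, Theorem 3.1]. Under these assumptions, strong convergence improves to a uniform bound on fluctuations exactly when the anchor weights drop by a bounded factor per unit of accumulated weight. A drop by a large factor $e^\ell$ leaves time for a spiral with about $\sqrt\ell$ turns, and essentially no more. We know of no earlier published result of this kind for nonlinear resolvents, even in Hilbert space.

Several ideas are borrowed. Slowly turning spirals underlie the counterexamples of Güler [7] and Hundal [9]. The realization of a prescribed curve as a convex gradient flow is studied in [4]. The first inequality of Lemma 2.5 goes back to Halpern [8]. The separation of long and short increments is used in [10], and comparing two schemes through their variational inequalities is standard for metric gradient flows [1].

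## 2 Preliminary

Replacing $f$ by $\lambda(f-\min f)$, we take $\lambda=1$ and $\min f=0$. Throughout the paper we assume
$$1\ge\beta_0\ge\beta_1\ge\cdots,\qquad \beta_n\to0,\qquad \sum_n\beta_n=\infty.\tag{B}$$
The letters $c,C$ denote positive constants that may change from line to line. They are absolute unless stated otherwise.

**Definition 2.1.** A sequence $(x_n)$ has $N$ *fluctuations of size $\varepsilon$* if there are indices $s_1<t_1\le s_2<\dots\le s_N<t_N$ with $d(x_{s_i},x_{t_i})\ge\varepsilon$ for all $i$. For fixed $(\alpha_n)$ and $(\beta_n)$, let $N(\varepsilon)$ be the supremum of these numbers for (1.2), over all $X,f,x_0,u$ such that $d(x_0,p)\le1$ and $d(u,p)\le1$ for some minimizer $p$.

If $1$ is replaced by $R$, rescaling replaces $N(\varepsilon)$ by $N(\varepsilon/R)$.

**Definition 2.2.** The *weight* of a set $I$ of indices is $\sum_{n\in I}\beta_n$. Put $n_0=0$, and let $n_{k+1}$ be the least integer for which the block $I_k=[n_k,n_{k+1})$ has weight at least $1$. Put
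$$b_{-1}=1,\qquad b_k=\beta_{n_k},\qquad \ell_k=\log(b_{k-1}/b_k)\qquad(k\ge0),$$
$$L(P)=\sup_{|S|\le P}\ \sum_{k\in S}\ell_k,\qquad \Gamma(\varepsilon)=\varepsilon^{-2}+\varepsilon^{-1}\sqrt{L(\lceil\varepsilon^{-2}\rceil)}.$$

Every block has weight less than $2$. Also $L(jP)\le jL(P)$ for positive integers $j,P$.

**Lemma 2.3.** [3, Chapters 1 and 2] *In a Hadamard space the following hold.*

(1) $d(tx\oplus(1-t)y,\,tx'\oplus(1-t)y')\le td(x,x')+(1-t)d(y,y')$.

(2) *If $\Psi=2f+\sum_ic_id^2(\cdot,u_i)$ is a finite sum with $c_i\ge0$ and $\sum c_i>0$, then $\Psi$ has a unique minimizer $q$, and $\Psi(y)\ge\Psi(q)+(\sum c_i)d^2(y,q)$ for all $y$.*

(3) *$J$ is nonexpansive.*

In particular,
$$2f(Jx)+d^2(x,Jx)+d^2(Jx,y)\le 2f(y)+d^2(x,y).\tag{2.1}$$
The map $T_\alpha x=J(\alpha x\oplus(1-\alpha)Jx)$ is nonexpansive and fixes $p$, and $d(T_\alpha x,T_{\alpha'}x)\le|\alpha-\alpha'|\,d(x,Jx)$. With the normalization of Definition 2.1, all $x_n$ and $z_n$ therefore lie in the closed unit ball about $p$.

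**Lemma 2.4.** *Let $z=T_\alpha x$. Then $d(x,Jx)\le d(x,z)$, and for all $y$,*
$$d^2(z,y)+\tfrac12d^2(x,z)\le d^2(x,y)+2(2-\alpha)\big(f(y)-f(z)\big).\tag{2.2}$$

*Proof.* Put $w=Jx$, $r=d(x,w)$ and $v=\alpha x\oplus(1-\alpha)w$. We first show that $f(z)\le f(w)$. If $(1-\alpha)r=0$, then $z=w$. Otherwise, minimality gives
$$2f(z)+d^2(v,z)\le2f(w)+\alpha^2r^2,\qquad 2f(w)+r^2\le2f(z)+d^2(x,z).$$
Add these and use $d(x,z)\le(1-\alpha)r+d(v,z)$ to obtain $d(v,z)\ge\alpha r$. The first inequality now gives $f(z)\le f(w)$, and the second gives $r\le d(x,z)$.

By (1.1) and (2.1),
$$d^2(v,y)\le d^2(x,y)+2(1-\alpha)(f(y)-f(w))-(1-\alpha)r^2,$$
$$d^2(z,y)\le d^2(v,y)+2(f(y)-f(z))-d^2(v,z).$$
Since $(1-\alpha)r^2+d^2(v,z)\ge d^2(x,v)+d^2(v,z)\ge\frac12d^2(x,z)$, (2.2) follows. □

For Lemmas 2.5 and 2.7, fix $\tau\in[1,2]$ and assume $d(u,p)\le1$. For $b>0$ put
$$\Phi_b=2\tau f+b\,d^2(\cdot,u).$$
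Let $p_b$ be its minimizer, $\mu(b)$ its minimum, and $D(b)=d^2(u,p_b)$.

**Lemma 2.5.** *The function $\mu$ is nonnegative and concave, and $0\le D\le1$. For $b'\le b$,*
$$d^2(p_b,p_{b'})\le D(b')-D(b),\qquad \Phi_b(p_{b'})-\mu(b)\le b\,\big(D(b')-D(b)\big).$$

*Proof.* The function $\mu$ is an infimum of affine functions, and $bD(b)\le\mu(b)\le\Phi_b(p)\le b$. By Lemma 2.3(2),
$$\Phi_b(p_{b'})-\mu(b)\ge b\,d^2(p_b,p_{b'}),\qquad \Phi_{b'}(p_b)-\mu(b')\ge b'd^2(p_b,p_{b'}).$$
The left sides add up to $(b-b')(D(b')-D(b))$, which proves both inequalities. □

**Lemma 2.6.** *Put $\beta_{-1}=1$ and $W_n=\min_{-1\le j\le n}(n-j+1/\beta_j)$. Then $1\le W_n\le1/\beta_n$, $\;W_n\le W_{n+1}\le W_n+1$, and*
$$\sum_{n\in I_k}\frac1{W_n}\le4(3+\ell_k+\ell_{k+1}).$$

*Proof.* The first claims follow from $W_{n+1}=\min\{W_n+1,1/\beta_{n+1}\}$. Put $n_{-1}=-1$ and let $n\in I_k$. For $n_{k-1}<j\le n$, monotonicity gives $(j-n_{k-1})\beta_j\le4$. Considering these $j$ and $j\le n_{k-1}$ separately, we get $W_n\ge(n-n_{k-1})/4$. The numbers $n-n_{k-1}$, $n\in I_k$, are distinct integers in $[1/b_{k-1},4/b_{k+1}]$. Their reciprocals sum to at most $1+\log(4b_{k-1}/b_{k+1})$. □

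The next lemma treats an implicit scheme with which (1.2) will be compared.

**Lemma 2.7.** *Suppose that $d(q_m,p)\le1$ and $W_m\Phi_{\beta_m}(q_m)\le48$. For $n\ge m$, let $q_{n+1}$ minimize $\Phi_{\beta_n}+(1-\beta_n)d^2(\cdot,q_n)$. Then for $0<\varepsilon\le1$, the sequence $(q_n)_{n\ge m}$ has at most $C\,\Gamma(\varepsilon)$ fluctuations of size $\varepsilon/2$.*

*Proof.* By Lemma 2.3(2), for all $y$,
$$\Phi_{\beta_n}(q_{n+1})+d^2(q_{n+1},y)\le\Phi_{\beta_n}(y)+(1-\beta_n)d^2(q_n,y).\tag{2.3}$$
The choice $y=p$ shows that $d(q_n,p)\le1$. The choice $y=q_n$ gives
$$\Phi_{\beta_n}(q_{n+1})+d^2(q_n,q_{n+1})\le\Phi_{\beta_n}(q_n).\tag{2.4}$$
In this proof we discard all indices below $m$, so the first remaining block may be truncated.

*Step 1: each block stays near one point.* Put
$$c_k=p_{b_{k+1}},\qquad \Delta_k=D(b_{k+1})-D(b_k),\qquad G_n=\Phi_{\beta_n}(q_{n+1})-\mu(\beta_n).$$
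Then $\Delta_k\ge0$, $G_n\ge0$ and $\sum\Delta_k\le1$. For $n\in I_k$, (2.3) and Lemma 2.5 give
$$G_n+d^2(q_{n+1},c_k)\le\beta_n\Delta_k+(1-\beta_n)d^2(q_n,c_k).$$
Let $\rho_k\le3$ be the value of $d(q_n,c_k)$ at the first index of $I_k$, and let $\delta_k$ be its maximum on $I_k$. Iteration and summation yield
$$\delta_k^2\le\rho_k^2+\Delta_k,\qquad\sum_{n\in I_k}G_n\le\rho_k^2+2\Delta_k.$$
On a full block $\prod(1-\beta_n)\le e^{-1}$, so $d^2(q_{n_{k+1}},c_k)\le e^{-1}\rho_k^2+\Delta_k$. Since $d^2(c_k,c_{k+1})\le\Delta_{k+1}$,
$$\rho_{k+1}^2\le2e^{-1}\rho_k^2+2\Delta_k+2\Delta_{k+1}.$$
As $2e^{-1}<1$, we obtain $\sum\rho_k^2\le C$. Hence
$$\sum_k\delta_k^2\le C,\qquad\sum_nG_n\le C.\tag{2.5}$$

*Step 2: a weighted bound on the steps.* For $0<b<B$ and $f(y)<\infty$, define $\Lambda(y;b,B)=(\Phi_b(y)-\mu(B))/(B-b)$. It has two other expressions:
$$\Lambda(y;b,B)=\frac{\Phi_B(y)-\mu(B)}{B-b}-d^2(y,u)=\frac{\Phi_b(y)-\mu(b)}{B-b}-\frac{\mu(B)-\mu(b)}{B-b}.$$
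The first shows that $\Lambda$ is nondecreasing in $b$ and at least $-d^2(y,u)$. The second, with the concavity of $\mu$, gives for $b<B'\le B$
$$\Lambda(y;b,B')-\Lambda(y;b,B)\le\big(\Phi_b(y)-\mu(b)\big)\Big(\frac1{B'-b}-\frac1{B-b}\Big).\tag{2.6}$$

Put $B_n=4/W_n$ and $\Lambda_n=\Lambda(q_n;\beta_n,B_n)$. By Lemma 2.6, $B_n\ge B_{n+1}\ge2\beta_n$, and so
$$\frac1{B_{n+1}-\beta_n}-\frac1{B_n-\beta_n}\le4\Big(\frac1{B_{n+1}}-\frac1{B_n}\Big)\le1.$$
Use in turn the monotonicity in $b$, (2.6) and (2.4):
$$\Lambda_{n+1}\le\Lambda(q_{n+1};\beta_n,B_{n+1})\le\Lambda(q_{n+1};\beta_n,B_n)+G_n\le\Lambda_n-\frac{W_n}4d^2(q_n,q_{n+1})+G_n.$$
We have $\Lambda_m\le W_m\Phi_{\beta_m}(q_m)/3\le16$ and $\Lambda_n\ge-4$. With (2.5), this gives
$$\sum_{n\ge m}W_n\,d^2(q_n,q_{n+1})\le C.\tag{2.7}$$

*Step 3: counting.* Take a family of fluctuations $(s,t)$ of size $\varepsilon/2$. If $s\in I_k$ and $t\in I_{k'}$ with $k<k'$, then by Lemma 2.5
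$$\frac{\varepsilon^2}4\le3\Big(\delta_k^2+\delta_{k'}^2+\sum_{k<i\le k'}\Delta_i\Big).$$
The ranges $(k,k']$ of different such pairs are disjoint. By (2.5) there are at most $C\varepsilon^{-2}$ of these pairs.

Every other pair lies in a single block $I_k$ with $\delta_k\ge\varepsilon/4$. The set $S$ of such $k$ has at most $C\varepsilon^{-2}$ elements. By the Cauchy–Schwarz inequality, (2.7) and Lemma 2.6, the number of these pairs is at most
$$\frac2\varepsilon\sum_{k\in S}\sum_{n\in I_k}d(q_n,q_{n+1})\le\frac C\varepsilon\Big(\sum_{k\in S}(3+\ell_k+\ell_{k+1})\Big)^{1/2}\le C\,\Gamma(\varepsilon).\qquad\square$$

The last lemma constructs the spiral used in the lower bound.

**Lemma 2.8.** *Let $M\ge3$ be an integer and $K=M^2$. There are a $1$-Lipschitz piecewise affine convex function $F\ge0$ on $\mathbb R^{K+1}$ with $F(0)=0$, and a $1$-Lipschitz curve $\xi$ in the closed unit ball, defined on $[0,\infty)$, such that:*

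(1) *$|\xi(0)|=1$ and $-\xi'\in\partial F(\xi)$ almost everywhere;*

(2) *before time $3^{K+1}$, the curve visits in order $M+1$ points whose consecutive distances exceed $0.046$.*

*Proof.* The Gaussian kernel is positive definite, so there are $\gamma_0,\dots,\gamma_K\in\mathbb R^{K+1}$ with
$$\langle\gamma_j,\gamma_k\rangle=\exp\Big(-\frac{(j-k)^2+3(j+k)}K\Big).$$
Put $\kappa=e^{2/K}<1.25$ and $g_k=\gamma_k-\gamma_{k-1}$ for $1\le k\le K$. Direct computation gives
$$|\gamma_k|^2=\kappa^{-3k},\qquad-\langle g_k,\gamma_k\rangle=(\kappa-1)\kappa^{-3k},\qquad|g_k|^2=(\kappa-1)(\kappa^2+\kappa-1)\kappa^{-3k}.$$
Thus $|g_k|$ is decreasing and less than $1$. For $j>k$ we have $\langle\gamma_{k-1},\gamma_j\rangle=\kappa^{-(j-k-1)}\langle\gamma_k,\gamma_j\rangle$, so $\langle g_k,\gamma_j\rangle\ge0$. Since $\kappa^2+\kappa-1<2$,
$$\langle g_k,z-\gamma_k\rangle\ge\tfrac12|g_k|^2\qquad\text{for }z\in\{0,\gamma_{k+1},\dots,\gamma_K\}.\tag{2.8}$$

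Define
$$\phi_k=\sum_{k<i\le K}3^{-i}|g_i|,\qquad\psi_k(x)=\phi_k-3^{-k}\frac{\langle g_k,x-\gamma_k\rangle}{|g_k|},\qquad F=\max\{0,\psi_1,\dots,\psi_K\}.$$
For $k\ge1$ we have $\phi_k\le\frac12 3^{-k}|g_k|$, so $\psi_k\le0$ at the points $z$ of (2.8). For $j\le k$,
$$\psi_k(\gamma_j)\le\phi_k+3^{-k}\sum_{j<i\le k}|g_i|\le\phi_j,$$
with equality for $j=k-1$ and $j=k$. Hence $F(0)=0$ and $F(\gamma_j)=\phi_j$ for all $j$. By convexity, $F=\psi_k$ on $[\gamma_{k-1},\gamma_k]$.

Let $\xi$ traverse these segments in order, the $k$-th with speed $3^{-k}$, and then rest at the minimizer $\gamma_K$. Then (1) holds, and the travel time is less than $3^{K+1}$. The vectors $\gamma_0,\gamma_M,\dots,\gamma_{M^2}$ have norms at least $e^{-3}$, and the angle between consecutive ones has cosine $e^{-1}$. Their consecutive distances are at least $e^{-3}\sqrt{1-e^{-2}}>0.046$. □

## 3 Main Results

**Theorem 3.1.** *Assume* (B), *and let $(\alpha_n)\subset[0,1]$ be arbitrary. There is an absolute constant $c>0$ such that*
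$$N(\varepsilon)\ge c\,\Gamma(\varepsilon)\qquad(0<\varepsilon\le1/200).$$
*This holds already for piecewise affine convex functions on finite-dimensional Euclidean spaces, with $x_0=u$. In particular, $N(\varepsilon)=\infty$ for these $\varepsilon$ if $\sup_k\ell_k=\infty$.*

*Proof.* All examples have $x_0=u$ and the minimizer $0$. If $f$ is $a$-Lipschitz, then $|x-Jx|\le a$, so $|x_n-z_n|\le2a$. By induction and (B),
$$|x_{n+1}-u|\le(1-\beta_n)(|x_n-u|+2a),\qquad|x_n-u|\le2a/\beta_n.\tag{3.1}$$

Examples can be combined. Given finitely many pairs $(f_i,u_i)$ with $|u_i|=1$, and $\sigma_i>0$ with $\sum\sigma_i^2\le1$, define on the orthogonal sum
$$f(x)=\sum_i\sigma_i^2f_i(x^{(i)}/\sigma_i),\qquad u=(\sigma_iu_i)_i.\tag{3.2}$$
Then $|u|\le1$, and the $i$-th component of the iteration is $\sigma_i$ times the iteration for $(f_i,u_i)$. Fluctuations of different components add up if they occur in nonoverlapping time intervals. Put $P=\lfloor\varepsilon^{-2}/12800\rfloor\ge3$.

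*Step 1: $N(\varepsilon)\ge P$.* Given $s$ with $\beta_s\le1/4$, take $f(x)=a|x|$ on $\mathbb R$, with $a=\beta_s/20$ and $u=1$. By (3.1), $x_s\ge0.9$. Whenever $z_n>1/2$, we have $x_{n+1}\le x_n-a+\beta_n$. This cannot hold for all $n\ge s$, because $\beta_n\to0$. So $x_t\le3/4$ for some $t>s$. Choose $P$ such examples in successive time intervals and apply (3.2) with $\sigma_i=P^{-1/2}$.

*Step 2: one large drop.* Put $o_k=n_{k-1}$ for $k\ge1$ and $o_0=0$. We claim that there is an absolute $C_0$ with the following property. If $\ell_k\ge C_0$ and $b_k\le\varepsilon^4$, then some example with $|u|=1$ has at least $c\sqrt{\ell_k}$ fluctuations of size $1/40$ in the interval
$$E_k=[\,o_k+1/b_{k-1},\ o_k+1/b_k\,],$$
and all its steps during these fluctuations have length at most $\varepsilon$.

Put $\eta=10^{-3}$ and $H=10^6$. With $K=M^2$ and $Q=3^{K+2}/\eta$, let $M$ be the largest positive integer such that $2Q^H\le e^{\ell_k/2}$. If $C_0$ is large enough, then $M\ge3$ and $M\ge c\sqrt{\ell_k}$. Put
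$$S_0=\lceil(b_{k-1}b_k)^{-1/2}\rceil,\qquad S_i=Q^iS_0.$$
Then
$$S_0\ge\max\{1/b_{k-1},\,Q,\,\varepsilon^{-2}\},\qquad S_H\le1/b_k.$$
The interval $[o_k,o_k+S_H)$ has weight at most $3$, since its indices outside $I_{k-1}$ have $\beta_n\le b_k$. Hence for some $i<H$, the interval $[o_k+S_i,o_k+S_{i+1})$ has weight at most $3/H$.

Take $F$ and $\xi$ from Lemma 2.8, and set
$$m=o_k+S_i,\qquad a=\eta/S_i,\qquad f=aF,\qquad u=\xi(0),\qquad\nu=3^{K+1}/a.$$
The number $\nu=QS_i/3$ is an integer, and $m+\nu\le o_k+S_{i+1}$. By (3.1),
$$|x_m-u|\le2a/b_{k-1}+2aS_i\le4\eta.$$

Put $\tau_n=2-\alpha_n$, $\theta_m=0$, $\theta_{n+1}=\theta_n+a\tau_n$ and $\xi_n=\xi(\theta_n)$. Lemma 2.4 gives
$$|z_n-\xi_n|^2\le|x_n-\xi_n|^2+2a\tau_n\big(F(\xi_n)-F(z_n)\big).$$
For fixed $z$ we have $\frac{d}{d\theta}|\xi-z|^2\le2(F(z)-F(\xi))$ almost everywhere, and $F\circ\xi$ is $1$-Lipschitz. Therefore
$$|z_n-\xi_{n+1}|^2\le|z_n-\xi_n|^2+2a\tau_n\big(F(z_n)-F(\xi_n)\big)+8a^2.$$
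Adding these inequalities and using (1.1) for the anchor step, we get
$$|x_{n+1}-\xi_{n+1}|^2\le|x_n-\xi_n|^2+8a^2+4\beta_n.$$
Since $a^2\nu=a3^{K+1}\le\eta^2/3$, it follows that
$$|x_n-\xi_n|^2\le16\eta^2+3\eta^2+12/H<(0.006)^2\qquad(m\le n\le m+\nu).$$

The times $\theta_n$ have gaps at most $2a\le0.002$, and $\theta_{m+\nu}\ge3^{K+1}$. Thus the iterates pass in order within $0.008$ of the $M+1$ points of Lemma 2.8(2). This gives $M$ fluctuations of size $1/40$ in $E_k$. Finally, $\beta_n\le3/S_0$ for $n\ge m$ by monotonicity, so
$$|x_{n+1}-x_n|\le2a+2\beta_n\le7/S_0\le\varepsilon.$$
The claim is proved.

*Step 3: combining the drops.* Let $|S|\le P$, and let $S'$ consist of those $k\in S$ with $\ell_k\ge C_0$ and $b_k\le\varepsilon^4$. Put $\Sigma=\sum_{k\in S'}\ell_k$. The drops with $b_k>\varepsilon^4$ telescope, so
$$\sum_{k\in S}\ell_k\le\Sigma+C_0P+4\log(1/\varepsilon)\le\Sigma+C\varepsilon^{-2}.\tag{3.3}$$
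If $S'\ne\emptyset$, apply (3.2) to the examples of Step 2, with
$$\sigma_k^2=\frac12\Big(\frac{\ell_k}\Sigma+\frac1P\Big)\ge(80\varepsilon)^2\qquad(k\in S').$$
The intervals $E_k$ do not overlap. Consider a fluctuation of size $\sigma_k/40$ in the $k$-th component, and cut it each time the displacement since the previous cut reaches $\varepsilon$. Each piece has displacement less than $2\varepsilon$. This produces at least $\lfloor\sigma_k/(80\varepsilon)\rfloor\ge\sigma_k/(160\varepsilon)$ fluctuations of size $\varepsilon$. Consequently,
$$N(\varepsilon)\ge\frac c\varepsilon\sum_{k\in S'}\sigma_k\sqrt{\ell_k}\ge\frac c\varepsilon\sqrt\Sigma.$$
Combine this with Step 1 and (3.3), and take the supremum over $S$. We obtain $\varepsilon^{-2}+\varepsilon^{-1}\sqrt{L(P)}\le CN(\varepsilon)$. Since $L(\lceil\varepsilon^{-2}\rceil)\le CL(P)$, the theorem follows. □

The next theorem shows that no Hadamard space gives a larger order.

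**Theorem 3.2.** *Assume* (B), *and suppose that $\sum_n|\alpha_n-\alpha|\le A<\infty$ for some $\alpha\in[0,1]$. There is a constant $C$ depending only on $A$ such that*
$$N(\varepsilon)\le C\,\Gamma(\varepsilon)\qquad(0<\varepsilon\le1).$$

*Proof.* Constants in this proof may depend on $A$. Put
$$r_n=d(x_n,z_n),\qquad h_n=f(z_n),\qquad v_n=d(x_n,x_{n+1}).$$
Since $d(x_{n+1},z_n)\le2\beta_n$, we have $|v_n-r_n|\le2\beta_n$. Apply (2.2) with $y=p$, and use $d^2(x_{n+1},p)\le d^2(z_n,p)+\beta_n$. For every finite interval $I$ this gives
$$\sum_{n\in I}\big(\tfrac12r_n^2+2h_n\big)\le1+\sum_{n\in I}\beta_n.\tag{3.4}$$
Applying (2.2) with $x=x_{n+1}$ and $y=z_n$ gives
$$h_{n+1}\le h_n+2\beta_n^2.\tag{3.5}$$
Let $\Omega=\lceil C_1\varepsilon^{-2}\rceil$, where $C_1\ge1$ will be chosen in terms of $A$. Let $m'\ge0$ be the first index with $\beta_{m'}\le1/\Omega$, and put $m=m'+\Omega$.

*Step 1: the length up to time $m+1$ is at most $C\sqrt\Omega$.* Suppose that an interval $I$ has at most $\nu$ elements and that $\beta_n\le1/\nu$ on $I$, where $\nu\ge1$. By (3.4),
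$$\sum_{n\in I}v_n^2\le16,\qquad\sum_{n\in I}v_n\le4\sqrt\nu.\tag{3.6}$$
Put $a_n=|\alpha_{n+1}-\alpha_n|$, so that $\sum a_n\le2A$. By Lemma 2.4, $d(z_n,z_{n+1})\le v_n+a_nr_n$. Lemma 2.3(1) then yields
$$v_{n+1}\le(1-\beta_{n+1})(1+a_n)v_n+2(\beta_n-\beta_{n+1})+2a_n\beta_n.$$
Divide by $\prod_{j\le n}(1+a_j)\in[1,e^{2A}]$ and sum over $n\ge i$. We obtain
$$\sum_{n\ge i}\beta_{n+1}v_n\le C(v_i+\beta_i).\tag{3.7}$$

For $\nu=2^j$, $j\ge0$, consider the interval $O_\nu=\{n:1/(2\nu)<\beta_n\le1/\nu\}$. We claim that $\sum_{n\in O_\nu}v_n\le C\sqrt\nu$. If $|O_\nu|\le\nu$, this is (3.6). Otherwise its first $\nu$ indices contribute at most $4\sqrt\nu$, and one of them, $i$, has $v_i\le4/\sqrt\nu$. By (3.7), the later indices other than the last contribute at most $2\nu C(v_i+\beta_i)\le C\sqrt\nu$. The last contributes at most $2$.

Every $n<m'$ lies in some $O_\nu$ with $\nu<\Omega$. Summing over these $\nu$, and applying (3.6) to $[m',m)$, we get
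$$\sum_{n\le m}v_n\le C\sqrt\Omega.\tag{3.8}$$

*Step 2: comparison after time $m$.* For $n\ge m$, the interval $[n-\Omega,n)$ has weight at most $1$. By (3.4) it contains an index $i$ with $h_i\le1/\Omega$, and (3.5) gives $h_n\le3/\Omega$. Define $\Phi_b$ with $\tau=2-\alpha$. Then
$$\Phi_{\beta_n}(z_n)\le16/\Omega\qquad(n\ge m).\tag{3.9}$$
Start the scheme of Lemma 2.7 at $q_m=z_m$. Taking $j=m'-1$ in the definition of $W_m$ gives $W_m\le2\Omega+1\le3\Omega$, so the hypotheses of that lemma hold. By (2.4) and (B), $\Phi_{\beta_n}(q_n)$ is nonincreasing. Hence $f(q_n)\le8/\Omega$.

We show that $(z_n)$ nearly satisfies (2.3). We have
$$(1-\beta_n)d^2(u,z_n)\ge d^2(u,x_{n+1})\ge d^2(u,z_{n+1})-4r_{n+1}.$$
With (1.1) and $4\beta_nr_{n+1}\le\frac12r_{n+1}^2+8\beta_n^2$, this gives
$$d^2(x_{n+1},y)\le\beta_n\big(d^2(u,y)-d^2(u,z_{n+1})\big)+(1-\beta_n)d^2(z_n,y)+\tfrac12r_{n+1}^2+8\beta_n^2.$$
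Insert this into (2.2) with $x=x_{n+1}$ and $y=q_{n+1}$. Since $|f(q_{n+1})-h_{n+1}|\le8/\Omega$, we get
$$\Phi_{\beta_n}(z_{n+1})+d^2(z_{n+1},q_{n+1})\le\Phi_{\beta_n}(q_{n+1})+d^2(z_n,q_{n+1})+8\beta_n^2+\frac{16}\Omega|\alpha_{n+1}-\alpha|.$$
By (2.3) with $y=z_n$, the first two terms on the right sum to at most $\Phi_{\beta_n}(z_n)+(1-\beta_n)d^2(z_n,q_n)$. Put $U_n=d^2(z_n,q_n)+\Phi_{\beta_n}(z_n)$. Using (3.9) and $\beta_{n+1}\le\beta_n\le1/\Omega$, we find
$$U_{n+1}\le(1-\beta_n)U_n+\frac{24}\Omega\beta_n+\frac{16}\Omega|\alpha_{n+1}-\alpha|.$$
As $U_m\le16/\Omega$, induction gives $U_n\le(24+16A)/\Omega$. For a suitable $C_1$, therefore,
$$d(x_{n+1},q_n)\le\sqrt{(24+16A)/\Omega}+2/\Omega\le\varepsilon/4\qquad(n\ge m).$$

*Step 3: counting.* Take a family of fluctuations of $(x_n)$ of size $\varepsilon$. By (3.8), at most $C\varepsilon^{-2}$ of them end by time $m+1$. At most one has $m+1$ strictly between its endpoints. The others yield fluctuations of $(q_n)$ of size $\varepsilon/2$, and Lemma 2.7 bounds their number by $C\,\Gamma(\varepsilon)$. □

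**Corollary 3.3.** *Assume* (B) *and $\sum|\alpha_n-\alpha|\le A<\infty$, and let $0<\varepsilon\le1/200$. Then $N(\varepsilon)\asymp\Gamma(\varepsilon)$, with constants depending only on $A$. In particular, $N(\varepsilon)<\infty$ if and only if $\sup_kb_{k-1}/b_k<\infty$. Moreover:*

(1) *if $\beta_n=(n+1)^{-s}$ with $0<s\le1$, then $N(\varepsilon)\asymp\varepsilon^{-2}$;*

(2) *if $\beta_n=\theta/(n+1)$ with $0<\theta\le1$, then $N(\varepsilon)\asymp\theta^{-1/2}\varepsilon^{-2}$;*

(3) *if $\beta_n=1/((n+3)\log(n+3))$, then $N(\varepsilon)=\infty$;*

(4) *there are weights tending to zero arbitrarily slowly for which $N(\varepsilon)=\infty$.*

*Proof.* The general statement combines Theorems 3.1 and 3.2. For (1) and (2), use
$$\log\frac{n_{k+1}+1}{n_k+1}\le\sum_{n\in I_k}\frac1{n+1}.$$
In case (1) this gives $\ell_k\le2$. In case (2) it gives $\ell_k\le2/\theta$. In that case also $\ell_k\to1/\theta$, since the weights of the blocks tend to $1$. So $P/\theta\le L(P)\le2P/\theta$.

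In case (3), the weight of $[n,jn]$ tends to zero for each fixed $j$. Hence $n_{k+1}/n_k\to\infty$ and $\ell_k\to\infty$.

For (4), partition the indices into consecutive intervals and put $\beta_n=1/j!$ on the $j$-th. The intervals may be as long as we please, provided each has weight at least $2$. Each then contains some $n_k$, so $\log j$ occurs among the $\ell_k$ for every $j\ge2$. □

The following example shows that the assumption on the Mann weights in Theorem 3.2 cannot be replaced by $\limsup\alpha_n<1$.

**Example 3.4.** For $j=1,2,\dots$ in turn, take $j$ consecutive intervals of length $10\cdot2^j$, and put $\beta_n=2^{-j}$ on them. Let $\alpha_n$ equal $0$ and $1/2$ on alternate intervals. Then $\ell_k\le\log2$ for all $k$.

Fix a large $j$, and take $b=2^{-j}$, $f(x)=bx^2/2$ on $\mathbb R$, and $x_0=u=1$. On the $j$-th group of intervals, one step of (1.2) is an affine contraction with factor at most $1-b$ and fixed point $1/(3-\alpha_n)+O(b)$. At the ends of these intervals, the iterates are therefore alternately within $e^{-10}+O(b)$ of $1/3$ and of $2/5$. This gives $j-1$ fluctuations of size $1/20$, so $N(1/20)=\infty$.
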